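# The symmetrized Langevin algorithm without convexity: Second-order bias from isoperimetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symmetrized Langevin algorithm (SLA) of Wibisono (2018) is consistent for Gaussian targets and contracts to a biased limit for strongly log-concave targets. We analyze it without convexity. Under a Poincaré inequality and a bounded, Lipschitz Hessian, we show that SLA with small step size $\epsilon$ converges exponentially fast and has Wasserstein bias $O(\epsilon^2)$. We compute the leading term of the bias and show that it vanishes only for Gaussian targets. With five derivatives, the bias in relative entropy in dimension $n$ is $O(n\epsilon^4)$, which is sharp in both $n$ and $\epsilon$. Under the logarithmic Sobolev inequality, SLA then reaches relative entropy $\delta$ from a cold start in $\tilde O((n/\delta)^{1/4})$ iterations. Finally, we prove that no composition of gradient steps, proximal steps and forward heat flows has bias of order higher than two.

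## 1. Introduction

We study the *symmetrized Langevin algorithm* (SLA) for sampling from a density $\nu=e^{-f}$ on $\mathbb R^n$:
$$x_{k+1}+\epsilon\nabla f(x_{k+1})=x_k-\epsilon\nabla f(x_k)+\sqrt{4\epsilon}\,z_k, \tag{1}$$
where the $z_k\sim\mathcal N(0,I)$ are independent. Wibisono (2018, §2.4) obtained SLA by composing the unadjusted Langevin algorithm (ULA) with its adjoint. He proved that it is consistent for Gaussian $\nu$. For smooth, strongly convex $f$, he proved that it contracts in the Wasserstein distance $W_2$ to a limit $\tilde\nu_\epsilon$. He asked whether $W_2(\tilde\nu_\epsilon,\nu)=O(\epsilon^2)$ in that setting, and whether order two can be exceeded without running the heat flow backward.

The Langevin dynamics itself needs no convexity. It converges exponentially fast under a Poincaré inequality or a logarithmic Sobolev inequality (LSI), and these allow multimodal targets. This leads to our question:

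> *Does SLA converge exponentially fast, with second-order bias, under isoperimetry alone? Does the gain survive in relative entropy and in high dimension?*

Earlier work covers parts of this question. SLA is the stochastic $\theta$-method with $\theta=1/2$. For smooth dissipative potentials, its stationary averages of smooth test functions are accurate to order two, with unspecified constants (Abdulle et al., 2014; Laurent and Vilmart, 2020). Hodgkinson et al. (2021) prove geometric ergodicity under dissipativity, without an explicit rate, and a $W_2$ bias of order $1/2$ under strong convexity. Recent sharp Wasserstein bounds for ULA (Pedrotti and Whalley, 2026) and for Heun's method, the explicit counterpart of SLA (Chen et al., 2026a), concern the strongly convex setting. Second-order Wasserstein bounds beyond convexity are known for kinetic schemes; see Lyu et al. (2026).

Under isoperimetry, ULA was analyzed by Vempala and Wibisono (2019) and Chewi et al. (2022). With a Lipschitz Hessian, the relative entropy error of the explicit and implicit Euler schemes is $O(\epsilon^2)$ (Mou et al., 2022; Wibisono, 2019; see also Li et al., 2025). Relative entropy scales like a squared distance, so these bounds are first order. Second order means $O(\epsilon^4)$.

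We answer both parts of the question affirmatively. Theorems 1 and 2 give exponential convergence and a $W_2$ bias of exact order two under a Poincaré inequality. Theorem 3 gives the relative entropy bias $O(n\epsilon^4)$ for step sizes up to order $n^{-1/4}$. For comparison, the bias of ULA is of order $n\epsilon^2$ already for a standard Gaussian. Theorem 4 shows that SLA has the best order among splitting algorithms.

These results concern discretizations of the Langevin dynamics. Other samplers, built from more elaborate subroutines, have better oracle complexity in the accuracy or the dimension (Chen et al., 2022; Chen et al., 2026b; Guo et al., 2026), and we do not improve on those complexities.

## 2. The symmetrized Langevin algorithm under isoperimetry

We write $|\cdot|$ for the Euclidean (Hilbert–Schmidt) norm of a vector, matrix or tensor. The norm and inner product of $L^2(\nu)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The symbols $\lesssim$ and $C$ involve only universal constants. The law of $x_k$ is $\rho_k$. We use three divergences,
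$$H_\nu(\rho)=\int\rho\log\frac\rho\nu\quad\le\quad D_\nu(\rho)=\log\Big\|\frac\rho\nu\Big\|^2\quad\le\quad\chi^2_\nu(\rho)=\Big\|\frac\rho\nu-1\Big\|^2 .$$

We say $\nu$ satisfies the *$\alpha$-Poincaré inequality* if $\alpha\operatorname{Var}_\nu(u)\le\|\nabla u\|^2$ for all $u\in H^1(\nu)$. It satisfies *$\alpha$-LSI* if $\alpha\operatorname{Ent}_\nu(u^2)\le2\|\nabla u\|^2$. Strong log-concavity implies LSI, which implies the Poincaré inequality, with the same constant.

Let $\nabla^*G=-\nabla\cdot G+\nabla f\cdot G$ be the adjoint of the gradient in $L^2(\nu)$. It acts on a matrix field column by column. The operator $\mathcal L=\nabla^*\nabla$ is self-adjoint, and the Poincaré inequality says that $\mathcal L\ge\alpha$ on mean-zero functions. For such functions put
$$\|u\|_{-1}=\|\mathcal L^{-1/2}u\|=\sup\{\langle u,\phi\rangle:\|\nabla\phi\|\le1\}\le\alpha^{-1/2}\|u\|,$$
and let $H^{-1}$ be the completion. We will use the inequality of Peyre (2018), valid for any probability density $\rho$:
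$$W_2(\rho,\nu)\le2\,\|\rho/\nu-1\|_{-1}. \tag{2}$$

**Assumption A.** The target $\nu$ satisfies the $\alpha$-Poincaré inequality. The Hessian $\mathsf H=\nabla^2f$ satisfies $-LI\preceq\mathsf H\preceq LI$ and $|\mathsf H(x)-\mathsf H(y)|\le M|x-y|$.

If $\mathsf H$ is $M_{\rm op}$-Lipschitz in operator norm, one can take $M=\sqrt n\,M_{\rm op}$. We write $\mathsf T=\nabla^3f$, defined almost everywhere, and set
$$B=\sqrt n\,(M+L^{3/2}),\qquad\gamma=\epsilon B/\sqrt\alpha .$$

### 2.1 Convergence to the biased limit

Synchronous coupling need not contract when $f$ is not convex. We obtain contraction in $L^2(\nu)$ instead; see Appendix B.1.

**Theorem 1.** *Suppose Assumption A holds and $\gamma\le1/16$. Let $\rho_k,\rho_k'$ evolve by SLA from initial laws with finite $\chi^2_\nu$. Then*
$$\Big\|\frac{\rho_k-\rho_k'}\nu\Big\|\le e^{-2(1-6\gamma)\alpha\epsilon k}\,\Big\|\frac{\rho_0-\rho_0'}\nu\Big\| .$$
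*SLA has a unique stationary measure $\tilde\nu_\epsilon$, and $\chi^2_\nu(\tilde\nu_\epsilon)\le5\gamma^2$.*

**Example 1 (Ornstein–Uhlenbeck).** For $\nu=\mathcal N(0,I/\alpha)$, each step of SLA multiplies the mean by $\frac{1-\alpha\epsilon}{1+\alpha\epsilon}$. So the rate $2\alpha\epsilon$ is asymptotically sharp.

### 2.2 The bias has order exactly two

Let $V$ be the function $\Delta f-\frac12|\nabla f|^2$ minus its mean under $\nu$. The following is proved in Appendix B.2.

**Theorem 2.** *Suppose Assumption A holds and $\gamma\le1/16$. Put $E_\epsilon=LB\epsilon^2+B^2\epsilon^{5/2}$. Asymptotic statements refer to $\epsilon\to0$ with $f$ fixed.*

*(a) The Wasserstein bias satisfies*
$$W_2(\tilde\nu_\epsilon,\nu)\le2\|\tilde\nu_\epsilon/\nu-1\|_{-1}\lesssim E_\epsilon/\alpha .$$

*(b) We always have $\chi^2_\nu(\tilde\nu_\epsilon)=O(\epsilon^3)$. Moreover, $\chi^2_\nu(\tilde\nu_\epsilon)=O(\epsilon^4)$ if and only if $\mathcal LV\in L^2(\nu)$. This condition holds when $\nabla^2\Delta f\in L^2(\nu)$.*

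*(c) The functions $\epsilon^{-2}(\tilde\nu_\epsilon/\nu-1)$ converge in $H^{-1}$ to a limit $\Psi$ with*
$$\langle\Psi,\mathcal L\phi\rangle=-\tfrac13\langle\nabla^3f,\nabla^3\phi\rangle\qquad\text{for all }\phi\in C_c^\infty. \tag{3}$$
*Every limit point of $\epsilon^{-2}W_2(\tilde\nu_\epsilon,\nu)$ lies between $\|\Psi\|_{-1}$ and $2\|\Psi\|_{-1}$. If $\nu$ is not Gaussian, then $\Psi\neq0$, and so $W_2(\tilde\nu_\epsilon,\nu)=\Theta(\epsilon^2)$ and $H_\nu(\tilde\nu_\epsilon)=\Omega(\epsilon^4)$.*

Combining (2), Theorem 1 and part (a) gives
$$W_2(\rho_k,\nu)\lesssim\frac{E_\epsilon}\alpha+\frac{e^{-\alpha\epsilon k}}{\sqrt\alpha}\Big(1+\sqrt{\chi_\nu^2(\rho_0)}\Big).$$
For a fixed target, Wasserstein error $\delta$ therefore takes $O(\delta^{-1/2}\log\frac1\delta)$ iterations. This is the complexity that Wibisono (2018) anticipated for strongly log-concave targets.

**Example 2 (Mixture of Gaussians).** Let $\nu=\frac12\mathcal N(-a,I)+\frac12\mathcal N(a,I)$ with $a\ne0$. Wibisono (2018) shows how to run SLA for this target, but his contraction result requires $|a|<1$. For every $a$, the target satisfies LSI (Chafaï and Malrieu, 2010), and all derivatives of $f$ of order at least two are bounded. So for small $\epsilon$, SLA converges exponentially fast, with bias $\Theta(\epsilon^2)$ in $W_2$ and $\Theta(\epsilon^4)$ in relative entropy.

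### 2.3 The bias in high dimension

The condition $\gamma\le1/16$ restricts the step size to order $n^{-1/2}$. With two more derivatives we can reach order $n^{-1/4}$. Below, $[v]$ denotes contraction of one index with a vector $v$.

**Assumption B.** The target $\nu$ satisfies the $\alpha$-Poincaré inequality, $f\in C^5$, and for all unit vectors $v$,
$$|\nabla^2f[v]|\le\Lambda,\quad|\nabla^3f[v]|\le\Lambda^{3/2},\quad|\nabla^4f[v]|\le\Lambda^2,\quad|\nabla^2\Delta f|\le\Lambda^2\sqrt n,\quad|\nabla^3\Delta f|\le\Lambda^{5/2}\sqrt n .$$

This holds for some $\Lambda$ whenever the derivatives of orders two to five are bounded. By Cauchy–Schwarz, $\Lambda$ is independent of $n$ if the row sums $\sum_{i_2,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}f|$, $2\le j\le5$, are bounded independently of $n$. Examples are product measures and lattice models with smooth finite-range interactions.

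**Theorem 3.** *There is a universal $c_0>0$ with the following property. Suppose Assumption B holds, put $\kappa=\Lambda/\alpha$, and suppose*
$$\zeta:=\sqrt{\kappa n}\,(\Lambda\epsilon)^2\le c_0 .$$
*Then SLA contracts as in Theorem 1, with factor $e^{-\alpha\epsilon k}$. Its unique stationary measure satisfies*
$$H_\nu(\tilde\nu_\epsilon)\le\chi^2_\nu(\tilde\nu_\epsilon)\lesssim\kappa n(\Lambda\epsilon)^4,\qquad\alpha W_2(\tilde\nu_\epsilon,\nu)^2\lesssim\kappa n(\Lambda\epsilon)^4 .$$
*If $\nu$ also satisfies $\alpha$-LSI, then for all $k$,*
$$H_\nu(\rho_k)\le D_\nu(\rho_k)\le e^{-\alpha\epsilon k}D_\nu(\rho_0)+C\kappa n(\Lambda\epsilon)^4 . \tag{4}$$

The proof is in Appendix B.1. By (4), for $0<\delta\le1$, SLA reaches $H_\nu(\rho_k)\le\delta$ under LSI after
$$k\lesssim\kappa^{5/4}\Big(\frac n\delta\Big)^{1/4}\log\Big(2+\frac{D_\nu(\rho_0)}\delta\Big)$$
iterations. No warm start is needed. If $\nabla f(x^*)=0$ and $\rho_0=\mathcal N(x^*,I/\Lambda)$, then $D_\nu(\rho_0)\le\sup\log(\rho_0/\nu)\le f(x^*)+\frac n2\log\frac\Lambda{2\pi}$.

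**Example 3 (Product targets).** Let $\nu=\nu_1^{\otimes n}$, where $\nu_1$ is any non-Gaussian measure on $\mathbb R$ satisfying Assumption B. Then $\alpha$ and $\Lambda$ do not depend on $n$. SLA acts on the coordinates independently, so $\tilde\nu_\epsilon$ is a product measure. By Theorem 2(c), $H_\nu(\tilde\nu_\epsilon)\ge c\,n\epsilon^4$ for $\epsilon\le\epsilon_1$, where $c,\epsilon_1>0$ depend only on $\nu_1$. Thus the bias bound of Theorem 3 is sharp in both $n$ and $\epsilon$.

### 2.4 The order barrier for splitting algorithms

A *splitting algorithm* is a fixed finite composition of steps of two kinds:

- heat steps $x\mapsto x+\sqrt{2b\epsilon}\,z$ with $b>0$ and independent Gaussian noise, of which there is at least one;
- forward, backward or exact gradient steps for $f$ with step size $a\epsilon$, where $a\in\mathbb R$ may have either sign.

The coefficients may differ between steps, but do not depend on $f$ or $\epsilon$. ULA and SLA are examples.

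Classical theorems say that a splitting with forward steps cannot follow a general flow to order higher than two (Sheng, 1989; Suzuki, 1991; Blanes and Casas, 2005). Accuracy of the stationary measure is a weaker requirement, so those theorems leave open whether a splitting algorithm can have higher-order bias. We show in Appendix B.3 that it cannot.

**Theorem 4.** *For every splitting algorithm there are $c>0$ and a smooth, strongly convex $f:\mathbb R\to\mathbb R$, with $f''$ constant outside a compact set, such that for all small $\epsilon$ every stationary measure $\nu_\epsilon$ satisfies $W_2(\nu_\epsilon,\nu)\ge c\,\epsilon^2$.*

The higher-order schemes of Abdulle et al. (2014) and Laurent and Vilmart (2020) lie outside this class.

## 3. SLA as a periodic flow in the space of measures

One step of SLA pushes $\rho_k$ forward by $I-\epsilon\nabla f$, runs the heat flow for $t\in[-\epsilon,\epsilon]$, and pulls the result back by $I+\epsilon\nabla f$. We view the heat flow in moving coordinates that connect these two maps.

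Call a family of maps $\Phi_t:\mathbb R^n\to\mathbb R^n$, $|t|\le\epsilon$, a *path* if:

- $\Phi_{\pm\epsilon}=I\pm\epsilon\nabla f$;
- $\Phi$ is jointly $C^1$, and $\partial_t\Phi_t$ has linear growth in $x$, uniformly in $t$;
- the Jacobian $D\Phi_t$ is Lipschitz in $x$, uniformly in $t$, and within $1/2$ of $I$ in operator norm.

Each $\Phi_t$ is then a diffeomorphism. Define
$$A_t=(D\Phi_t)^{-1},\qquad b_t=A_t(\nabla^*A_t-\partial_t\Phi_t),\qquad R_tu=(I-A_tA_t^\top)\nabla u+u\,b_t .$$
We say the path is *$(p,q)$-small* if $p\le\frac15$, $q\le\frac3{10}$, and
$$\|R_tu\|\le p\sqrt\alpha\,\|u\|+q\,\|\nabla u\|\qquad\text{for all }u\in H^1(\nu),\ |t|\le\epsilon. \tag{5}$$
Throughout this section Assumption A is in force. The proofs are in Appendix A.

### 3.1 The perturbed Fokker–Planck equation

**Lemma 5.** *Given a $(p,q)$-small path and $\rho_k$ with $\chi_\nu^2(\rho_k)<\infty$, the equation*
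$$\partial_th_t+\mathcal Lh_t=\nabla^*R_th_t,\qquad h_{-\epsilon}=\rho_k/\nu, \tag{6}$$
*has a unique variational solution. Each $h_t\nu$ is a probability measure, and $h_\epsilon=\rho_{k+1}/\nu$.*

When $R_t=0$, equation (6) is the Fokker–Planck equation for the density relative to $\nu$. Its convergence properties persist under (5).

**Lemma 6.** *Suppose a $(p,q)$-small path exists. Then each step of SLA contracts $\|(\rho-\rho')/\nu\|$ by the factor $e^{-2(1-p-q)\alpha\epsilon}$. There is a unique stationary measure, and $\chi^2_\nu(\tilde\nu_\epsilon)\le3p^2$. Under $\alpha$-LSI, also $D_\nu(\rho_k)\le e^{-\alpha\epsilon k}D_\nu(\rho_0)+5p^2$.*

### 3.2 The straight path

The simplest choice is $\Phi_t=I+t\nabla f$. Then $(\Phi_t)_\#\nu$ is tangent to the heat flow at $t=0$. For $t\ge0$, this is the interpolation that Wibisono (2019) introduced for the implicit Euler scheme.

**Lemma 7.** *If $\gamma\le1/16$, the straight path is $(\frac54\gamma,\frac{19}4\gamma)$-small. Furthermore, $\nabla V=-\nabla^*\mathsf H$ and $\|\nabla V\|\le B$. With $g=-2\mathsf H\nabla V-\mathsf T[\mathsf H]$,*
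$$\|b_t-t\nabla V\|\lesssim t^2LB,\qquad\|b_t-t\nabla V-t^2g\|\lesssim|t|^3L^2B .$$

Here $\mathsf T[S]$ is the vector with entries $\sum_{j,l}\mathsf T_{ijl}S_{jl}$. The leading error $t\nabla V$ is odd in $t$, and SLA uses a symmetric time interval. This cancellation drives Theorem 2.

### 3.3 The bent path

For larger step sizes we remove the odd term by bending the path while keeping its endpoints fixed. This is a change of variables of the kind used in classical averaging theory. It alters only the analysis, not the algorithm.

**Lemma 8.** *Suppose Assumption B holds with $\Lambda=1$, and $\zeta\le c_0$. There is a cutoff function $\sigma$ such that*
$$\Phi_t=I+t\nabla f+\tfrac12(t^2-\epsilon^2)\,\sigma\nabla V$$
*is a $(C\zeta,C\sqrt\zeta)$-small path.*

The resulting drift contains the term $\epsilon^2\,\nabla^3f[\nabla f,\nabla f]$, whose natural pointwise bound is of order $\epsilon^2n$. We keep this term in divergence form and estimate it as a multiplier from $H^1(\nu)$ to $L^2(\nu)$. This reduces $n$ to $\sqrt n$.

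## 4. Discussion and future work

We have shown that the second-order accuracy of SLA comes from its time symmetry together with a spectral gap, and needs no convexity. It holds in relative entropy with the optimal dependence on dimension, and no splitting algorithm has a higher order.

Removing convexity has a cost in our proofs. The contraction result of Wibisono (2018) needs only a Lipschitz gradient and allows a dimension-free step size. Our results need at least a Lipschitz Hessian and a step size that decreases with $n$. We do not know whether Theorem 3 holds with four derivatives, as Theorem 2(b) suggests, or whether its dependence on $\kappa$ is optimal.

## Appendix A. Details for §3

### A.1 Standard inequalities

The Poincaré inequality implies that $\nu$ has all moments. By truncation and mollification, $C_c^\infty$ is dense in $H^1(\nu)$. For a smooth compactly supported function $u$ and vector field $G$, integration by parts gives
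$$\|u\nabla f\|^2=\int(u^2\Delta f+2u\nabla u\cdot\nabla f)\,d\nu,\qquad\|\nabla^*G\|^2=\int\Big(\sum_{i,j}\partial_iG_j\,\partial_jG_i+G\cdot\mathsf HG\Big)d\nu .$$
By density, for all $u,G\in H^1(\nu)$,
$$\|u\nabla f\|\le\sqrt{nL}\,\|u\|+2\|\nabla u\|, \tag{7}$$
$$\|\nabla^*G\|\le\|\nabla G\|+\sqrt L\,\|G\|. \tag{8}$$
Summing over columns shows that (8) also holds for matrix fields.

Taking $u=1$ in (7) gives $\|\nabla f\|\le\sqrt{nL}$. Hence $n=\langle x-\mathbb E_\nu x,\nabla f\rangle\le\sqrt{n/\alpha}\sqrt{nL}$, so $\alpha\le L$. In particular, $\alpha\epsilon\le L\epsilon\le\gamma$.

The symmetric tensor $\mathsf T$ satisfies $|\mathsf T[v]|\le M|v|$ for vectors $v$. By duality, $|\mathsf T[S]|\le M|S|$ for matrices $S$. Applying the vector bound to the rows or columns of $S$ gives
$$\sum_i|S\,\partial_i\mathsf H|^2\le M^2|S|^2,\qquad\sum_i|(\partial_i\mathsf H)S|^2\le M^2|S|^2. \tag{9}$$

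### A.2 Proof of Lemma 5 (The periodic flow)

Consider the form $\mathfrak a_t(u,w)=\langle\nabla u-R_tu,\nabla w\rangle$. By (5), it is bounded on $H^1(\nu)$ uniformly in $t$. By (5) and Young's inequality,
$$2\mathfrak a_t(u,u)\ge\tfrac75\|\nabla u\|^2-2p\sqrt\alpha\,\|u\|\|\nabla u\|\ge\|\nabla u\|^2-\tfrac52p^2\alpha\|u\|^2 . \tag{10}$$

We use Lions' theorem (Lions and Magenes, 1972, Chapter 3). For a measurable, uniformly bounded family of forms satisfying such a coercivity bound, each initial value in $L^2(\nu)$ gives a unique solution of $\langle\partial_th,w\rangle+\mathfrak a_t(h,w)=0$ in the class
$$h\in L^2_t\big(H^1(\nu)\big),\qquad\partial_th\in L^2_t\big(H^1(\nu)^*\big).$$
Functions in this class are continuous in $L^2(\nu)$, and their inner products obey the product rule. This gives the solution of (6).

To identify it, fix $t_0\in(-\epsilon,\epsilon]$ and $\phi\in C_c^\infty$. For $t\le t_0$ put $\phi_t=e^{(t_0-t)\Delta}\phi$ and $w_t=\phi_t\circ\Phi_t$. Then $w$ belongs to the class above, and $(\nabla\phi_t)\circ\Phi_t=A_t^\top\nabla w_t$.

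The field $A_tA_t^\top\nabla w_t=A_t\,(\nabla\phi_t)\circ\Phi_t$ is bounded and Lipschitz. Since $D\Phi_tA_t=I$, the chain rule gives
$$\nabla^*(A_tA_t^\top\nabla w_t)=-(\Delta\phi_t)\circ\Phi_t+\nabla^*A_t\cdot A_t^\top\nabla w_t .$$
Therefore
$$\partial_tw_t=-(\Delta\phi_t)\circ\Phi_t+\partial_t\Phi_t\cdot A_t^\top\nabla w_t=\nabla^*(A_tA_t^\top\nabla w_t)-b_t\cdot\nabla w_t .$$
It follows that $\langle h_t,\partial_tw_t\rangle=\mathfrak a_t(h_t,w_t)$, so $\langle h_t,w_t\rangle$ is constant in $t$. As $\phi$ is arbitrary,
$$(\Phi_{t_0})_\#(h_{t_0}\nu)=\big((I-\epsilon\nabla f)_\#\rho_k\big)*\mathcal N\big(0,2(t_0+\epsilon)I\big).$$
Thus $h_{t_0}\nu$ is a probability measure. At $t_0=\epsilon$ this is the update (1). ∎

### A.3 Proof of Lemma 6 (Stability)

The difference $u$ of two density solutions of (6) has mean zero. By (5) and the Poincaré inequality,
$$\|R_tu\|\le(p+q)\|\nabla u\|\qquad\text{for every mean-zero }u. \tag{11}$$
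Hence $\frac d{dt}\|u\|^2\le-2(1-p-q)\alpha\|u\|^2$. Integrating over an interval of length $2\epsilon$ gives the contraction.

The probability densities relative to $\nu$ form a closed subset of $L^2(\nu)$, so there is a fixed point. It is the only stationary probability measure, because (1) has an everywhere positive transition density.

For a density solution $h$, inequality (10) gives
$$\tfrac d{dt}\|h\|^2\le-\|\nabla h\|^2+\tfrac52p^2\alpha\|h\|^2 . \tag{12}$$
Let $y=\|h\|^2-1$. Since $p\le1/5$, we obtain $y'\le-\frac9{10}\alpha y+\frac52p^2\alpha$. At the fixed point $y(-\epsilon)=y(\epsilon)$, and so $y(\epsilon)\le\frac{25}9p^2\le3p^2$.

Under LSI we argue as Vempala and Wibisono (2019) do for Rényi divergence. Jensen's inequality under the probability measure $h^2\nu/\|h\|^2$, applied to $1/h$, gives $\operatorname{Ent}_\nu(h^2)\ge\|h\|^2\log\|h\|^2$. By (12), $d=\log\|h\|^2$ then satisfies $d'\le-\frac\alpha2d+\frac52p^2\alpha$. Integrating over $k$ periods proves the last claim. ∎

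### A.4 Proof of Lemma 7 (The straight path)

Here $A_t=(I+t\mathsf H)^{-1}$ and $\partial_t\Phi_t=\nabla f=\nabla^*I$. We have $A_t-I=-tA_t\mathsf H$ and $\partial_iA_t=-tA_t(\partial_i\mathsf H)A_t$. Therefore
$$b_t=A_t\nabla^*(A_t-I)=tA_t^2\big(\mathsf T[A_t]-\mathsf H\nabla f\big). \tag{13}$$

Since $L\epsilon\le1/16$, the operator norm of $A_t$ is at most $16/15$, and that of $I-A_t^2$ is at most $\frac94L\epsilon$. Since $(16/15)^3\le\frac54$, we get $|b_t|\le\frac54\epsilon(M\sqrt n+L|\nabla f|)$. By (7),
$$\|R_tu\|\le\tfrac94L\epsilon\|\nabla u\|+\tfrac54\epsilon\big(B\|u\|+2L\|\nabla u\|\big)=\tfrac54\epsilon B\|u\|+\tfrac{19}4L\epsilon\|\nabla u\| . \tag{14}$$
This proves smallness.

Next, $\nabla V=\mathsf T[I]-\mathsf H\nabla f=-\nabla^*\mathsf H$, so $\|\nabla V\|\le M\sqrt n+L\sqrt{nL}=B$. The two expansions follow by substituting $A_t=I-t\mathsf H+t^2\mathsf H^2A_t$ into (13) and using $|\mathsf T[S]|\le M|S|$. ∎

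### A.5 Proof of Lemma 8 (The bent path)

We may take $L=M=1$. Then $\alpha\le1$ and $\zeta=\epsilon^2\sqrt{n/\alpha}$. Put
$$r=2\sqrt n+1/\epsilon,\qquad\omega(x)=\sqrt n+|\nabla f(x)| .$$
For $\zeta\le1$ we have $\epsilon\le\sqrt\zeta$ and $\epsilon^2r\le3\sqrt\zeta$. By (7),
$$\|u\omega\|\le2\sqrt n\,\|u\|+2\|\nabla u\|. \tag{15}$$

**The cutoff.** We have $\nabla^2V=\nabla^2\Delta f-\mathsf T[\nabla f]-\mathsf H^2$. Likewise, $\nabla^3V$ equals $\nabla^3\Delta f-\nabla^4f[\nabla f]$ minus three contractions of $\mathsf T$ with $\mathsf H$ over one index. Assumption B and (9) give
$$|\nabla V|\le\omega,\qquad|\nabla^2V|\le2\omega,\qquad|\nabla^3V|\le4\omega .$$

Fix a smooth $\sigma_0:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Let $\sigma=\sigma_0(|\nabla f|^2/r^2)$. The function $|\nabla f|^2$ has gradient $2\mathsf H\nabla f$ and Hessian $2\mathsf H^2+2\mathsf T[\nabla f]$. Both have norm at most $2\omega$, and $\omega\le3r$ on the support of $\sigma$. Hence $|\nabla\sigma|+|\nabla^2\sigma|\lesssim1/r$, and the Jacobian $J=D(\sigma\nabla V)$ satisfies
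$$|J|+|\nabla J|\lesssim\min\{\omega,r\}.$$

Write $c_t=\frac12(t^2-\epsilon^2)$ and $D\Phi_t=I+S$, where $S=t\mathsf H+c_tJ$. The operator norm of $S$ is $\lesssim\epsilon+\epsilon^2r\lesssim\sqrt\zeta$. So for small $c_0$ the family $\Phi_t$ is a path. With $A=A_t$,
$$\|(I-AA^\top)\nabla u\|\lesssim\sqrt\zeta\,\|\nabla u\|,\qquad|I-A|\le2|S|\lesssim\epsilon\omega . \tag{16}$$

**The drift.** Put $U=A-I+t\mathsf H$. Since $\partial_t\Phi_t=\nabla^*I+t\sigma\nabla V$ and $\nabla^*\mathsf H=-\nabla V$,
$$b_t=A\big(\nabla^*U+t(1-\sigma)\nabla V\big). \tag{17}$$

We first bound $U$ and its gradient. The identity $U=-c_tJ+S^2A$ gives
$$|U|\lesssim\epsilon^2(\sqrt n+|J|)\lesssim\epsilon^2\min\{\omega,r\}.$$
Differentiating the definition of $U$ gives
$$\partial_iU=-c_tA(\partial_iJ)A+t(I-A)\,\partial_i\mathsf H+tA(\partial_i\mathsf H)(I-A).$$
By (9) and (16), $|\nabla U|\lesssim\epsilon^2|\nabla J|+\epsilon|I-A|\lesssim\epsilon^2\omega$.

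Now write $u\nabla^*U=\nabla^*(uU)+U^\top\nabla u$. Applying (8) to $uU$, and then (15), we obtain
$$\|u\nabla^*U\|\le2\sup|U|\cdot\|\nabla u\|+\|u\nabla U\|+\|uU\|\lesssim\epsilon^2\sqrt n\,\|u\|+\epsilon^2r\,\|\nabla u\| . \tag{18}$$

For the second term of (17), let $w=(1-\sigma)u$. On its support $|\nabla f|\ge r\ge2\sqrt n$. So (7) gives $\|w\nabla f\|\le\frac12\|w\nabla f\|+2\|\nabla w\|$, that is, $\|w\nabla f\|\le4\|\nabla w\|$. Also $|\nabla V|\le\frac32|\nabla f|$ there. Since $1/r\le\epsilon$,
$$\epsilon\|u(1-\sigma)\nabla V\|\le6\epsilon\|\nabla w\|\lesssim\epsilon\|\nabla u\|+\epsilon^2\|u\| . \tag{19}$$

Combining (16)–(19) gives $\|R_tu\|\lesssim\zeta\sqrt\alpha\,\|u\|+\sqrt\zeta\,\|\nabla u\|$. Decreasing $c_0$ ensures $p\le\frac15$ and $q\le\frac3{10}$. ∎

## Appendix B. Details for §2

### B.1 Proofs of Theorems 1 and 3 (Convergence of SLA)

Theorem 1 follows from Lemmas 6 and 7, since $p+q=6\gamma$ and $3p^2\le5\gamma^2$.

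For Theorem 3, the change of variables $x\mapsto\sqrt\Lambda\,x$ replaces $(\epsilon,\alpha,\Lambda)$ by $(\Lambda\epsilon,\alpha/\Lambda,1)$. It preserves $\alpha\epsilon$, $\zeta$ and all three divergences. Now apply Lemmas 6 and 8, noting that $p+q\le1/2$ and $p^2\lesssim\zeta^2=\kappa n(\Lambda\epsilon)^4$. The Wasserstein bound follows from (2). ∎

### B.2 Proof of Theorem 2 (Bias of SLA)

We use the straight path. Let $h_t$ solve (6) with $h_{\pm\epsilon}=\tilde\nu_\epsilon/\nu$. Then $u_t=h_t-1$ is periodic, has mean zero, and satisfies
$$\partial_tu+\mathcal Lu=t\mathcal LV+\nabla^*F_t,\qquad F_t=R_tu_t+b_t-t\nabla V .$$
For a time-dependent field $F$, write $[\![F]\!]^2=\frac1{2\epsilon}\int_{-\epsilon}^\epsilon\|F_t\|^2dt$.

**The odd forcing.** For $\lambda>0$, the periodic solution of $\partial_tm+\lambda m=\lambda t$ on $[-\epsilon,\epsilon]$ is
$$m_t(\lambda)=t-\frac1\lambda+\frac{\epsilon e^{-\lambda t}}{\sinh\epsilon\lambda}.$$
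Its endpoint value is $m_{\pm\epsilon}(\lambda)=\epsilon\,\ell(\epsilon\lambda)$, where $\ell(s)=\coth s-1/s$. We have $0\le\ell(s)\le\min\{1,s/3\}$, and $\ell(s)/s\to1/3$ as $s\to0$.

By Duhamel's formula, $m_t$ is a weighted average of values in $[-\epsilon,\epsilon]$. Hence $|m_t|\le\epsilon$ and $|\partial_tm_t|\le2\epsilon\lambda$. Integrating the equation shows that $m$ has zero time average, so it vanishes somewhere on the period. Therefore
$$|m_t(\lambda)|\le\epsilon\min\{1,2\epsilon\lambda\}\le\epsilon\sqrt{2\epsilon\lambda}. \tag{20}$$

Let $v_t=m_t(\mathcal L)V$. This is a periodic solution of $\partial_tv+\mathcal Lv=t\mathcal LV$. Since $\|\mathcal L^{1/2}V\|=\|\nabla V\|\le B$, the spectral theorem gives
$$\|v_t\|\le\sqrt2\,\epsilon^{3/2}B,\qquad\|\nabla v_t\|\le\epsilon B .$$
By (14), $\|R_tv_t\|\lesssim E_\epsilon$.

**The remainder.** The function $w=u-v$ is periodic, has mean zero, and solves
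$$\partial_tw+\mathcal Lw=\nabla^*F . \tag{21}$$
Thus $\frac d{dt}\|w\|^2\le-\|\nabla w\|^2+\|F\|^2$. Integrating over the period gives $[\![\nabla w]\!]\le[\![F]\!]$. The Poincaré and Grönwall inequalities give $(1-e^{-2\alpha\epsilon})\|w_\epsilon\|^2\le2\epsilon[\![F]\!]^2$, and hence $\|w_\epsilon\|^2\le\frac2\alpha[\![F]\!]^2$.

On the other hand, $F=R_tv+R_tw+(b_t-t\nabla V)$. By Lemma 7 and (11),
$$[\![F]\!]\le CE_\epsilon+6\gamma[\![\nabla w]\!]\le CE_\epsilon+\tfrac38[\![F]\!].$$
So $[\![F]\!]\lesssim E_\epsilon$, and we have shown
$$\frac{\tilde\nu_\epsilon}\nu-1=\epsilon\,\ell(\epsilon\mathcal L)V+w_\epsilon,\qquad\|w_\epsilon\|\lesssim\frac{E_\epsilon}{\sqrt\alpha}. \tag{22}$$

**Part (a).** The first term of (22) has $H^{-1}$ norm at most $\epsilon^2B/3\le E_\epsilon/\alpha$. The second has $H^{-1}$ norm at most $\alpha^{-1/2}\|w_\epsilon\|$. Now apply (2).

**Part (b).** The first term of (22) has $L^2(\nu)$ norm $O(\epsilon^{3/2})$, and the second has norm $O(\epsilon^2)$. This gives the first claim. It also shows that $\chi^2_\nu(\tilde\nu_\epsilon)=O(\epsilon^4)$ exactly when $\|\epsilon^{-1}\ell(\epsilon\mathcal L)V\|$ stays bounded. The multiplier $\epsilon^{-1}\ell(\epsilon\lambda)$ is at most $\lambda/3$ and converges to $\lambda/3$. By Fatou's lemma, boundedness is equivalent to $\mathcal LV\in L^2(\nu)$.

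If $\nabla^2\Delta f\in L^2(\nu)$, then $\nabla^2V=\nabla^2\Delta f-\mathsf T[\nabla f]-\mathsf H^2\in L^2(\nu)$. So $\mathcal LV\in L^2(\nu)$ by (8).

**Part (c): the limit.** By (20) and dominated convergence, $\sup_t\|\nabla v_t\|=o(\epsilon)$. Also $[\![\nabla w]\!]=O(\epsilon^2)$. By (11), $[\![R_tu]\!]=o(\epsilon^2)$. Denote time averages by a bar. Lemma 7 now gives $\bar F=\frac{\epsilon^2}3g+o(\epsilon^2)$ in $L^2(\nu)$.

Averaging (21) gives $\bar w=\mathcal L^{-1}\nabla^*\bar F$. Equation (21) also gives $\|\partial_tw\|_{-1}\le\|\nabla w\|+\|F\|$, so $\|w_\epsilon-\bar w\|_{-1}=O(\epsilon^3)$. Finally, $\epsilon^{-1}\ell(\epsilon\mathcal L)V\to\frac13\mathcal LV$ in $H^{-1}$ by dominated convergence. By (22), the limit exists and equals
$$\Psi=\tfrac13\big(\mathcal LV+\mathcal L^{-1}\nabla^*g\big).$$

**Part (c): the identity (3).** For $\phi\in C_c^\infty$,
$$3\langle\Psi,\mathcal L\phi\rangle=\langle\nabla V,\nabla\mathcal L\phi\rangle+\langle g,\nabla\phi\rangle .$$
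We apply the commutation rule $\nabla\mathcal L\psi=\mathcal L\nabla\psi+\mathsf H\nabla\psi$ first to $\phi$ and then to its partial derivatives. Since $\nabla V=-\nabla^*\mathsf H$,
$$\begin{aligned}\langle\nabla V,\nabla\mathcal L\phi\rangle&=-\langle\mathsf H,\nabla\mathcal L\nabla\phi\rangle+\langle\mathsf H\nabla V,\nabla\phi\rangle\\&=-\langle\mathsf H,\mathcal L\nabla^2\phi\rangle-\langle\mathsf H^2,\nabla^2\phi\rangle+\langle\mathsf H\nabla V,\nabla\phi\rangle .\end{aligned}$$
The first term is $-\langle\mathsf T,\nabla^3\phi\rangle$. Since $\nabla^*(\mathsf H^2)=-\mathsf H\nabla V-\mathsf T[\mathsf H]$, the other two sum to $-\langle g,\nabla\phi\rangle$. This proves (3).

**Part (c): the consequences.** The upper bound $2\|\Psi\|_{-1}$ follows from (2). For the lower bound, let $\phi\in C_c^\infty$ and write $W=W_2(\tilde\nu_\epsilon,\nu)$. Taylor's formula along an optimal coupling gives
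$$\int\phi\,d(\tilde\nu_\epsilon-\nu)\le\|\nabla\phi\|\,W+\tfrac12\sup|\nabla^2\phi|\;W^2 .$$
Divide by $\epsilon^2$, let $\epsilon\to0$, and take the supremum over $\|\nabla\phi\|\le1$.

Suppose $\Psi=0$. The function $f$ and its first three derivatives lie in $L^2(\nu)$. Truncating and mollifying $f$ therefore gives $\phi_j\in C_c^\infty$ with $\nabla^3\phi_j\to\mathsf T$ in $L^2(\nu)$. By (3), $\|\mathsf T\|=0$, so $\nu$ is Gaussian.

If $\nu$ is not Gaussian, some $\phi\in C_c^\infty$ has $\langle\Psi,\phi\rangle\neq0$. The total variation bias is then $\Omega(\epsilon^2)$, and Pinsker's inequality gives $H_\nu(\tilde\nu_\epsilon)=\Omega(\epsilon^4)$. ∎

### B.3 Proof of Theorem 4 (The order barrier)

As in the classical barrier theorems, the obstruction will be the integral of a square.

**Reduction to a polynomial identity.** Let $P_\epsilon$ be the transition operator of the algorithm, and let $f$ belong to the class in the theorem. On smooth functions with polynomially bounded derivatives, each step has a Taylor expansion in $\epsilon$ with polynomially bounded remainder. Its coefficients are differential operators, polynomial in $f',f'',\dots$. Composing the expansions and integrating by parts gives, for $\phi\in C_c^\infty$,
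$$\int(P_\epsilon\phi-\phi)\,d\nu=\sum_{j=1}^3\epsilon^j\int\phi\,Q_j(f',f'',\dots)\,d\nu+O(\epsilon^4). \tag{23}$$
The polynomials $Q_j$ depend only on the algorithm.

Suppose some $Q_j$ is a nonzero polynomial. Within our class, any finite list of derivatives of $f$ at $0$ can be prescribed, subject only to $f''(0)>0$. So we can choose $f$ and $\phi$ such that (23) has absolute value at least $c\,\epsilon^3$ for small $\epsilon$.

For each single step $K$ of the algorithm, $K\phi-\phi$ has Lipschitz constant $O(\epsilon)$, and $K$ multiplies Lipschitz constants by at most $1+O(\epsilon)$. By telescoping, $P_\epsilon\phi-\phi$ has Lipschitz constant $O(\epsilon)$. Its integral against a stationary measure $\nu_\epsilon$ is zero. Hence $c\,\epsilon^3\le O(\epsilon)\,W_2(\nu_\epsilon,\nu)$, as required.

It remains to rule out $Q_1=Q_2=Q_3=0$. In that case the algorithm preserves $e^{-f}$ modulo $\epsilon^4$, as a formal power series, for every smooth $f$, integrable or not.

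**The formal evolution.** Up to terms of degree at least three in $f$, a gradient step of size $a\epsilon$ is the time-one flow of the field $-a\epsilon f'+a'\epsilon^2f'f''$. Here $a'=-a^2/2$, $a^2/2$ or $0$ for a forward, backward or exact step. Up to such terms, the algorithm therefore evolves densities by
$$d\rho=\epsilon\rho''\,ds+\epsilon(f'\rho)'\,d\mu-\epsilon^2(f'f''\rho)'\,d\lambda .$$
The functions $s,\mu,\lambda$ are continuous and piecewise linear in an auxiliary time, and start at zero. During a heat step, $s$ increases and $\mu,\lambda$ are constant. During a gradient step, $s$ is constant. Define
$$t=s-\mu,\qquad t_1=\int t\,ds,\qquad t_2=\int t_1\,ds,$$
with the integrals taken from the start.

Take $f=\delta_1e^{\xi x}+\delta_2e^{\eta x}$, and put $\Omega=\xi+\eta$. Modulo $\delta_1^2$ and $\delta_2^2$, write
$$\rho=1-\delta_1\theta_\xi e^{\xi x}-\delta_2\theta_\eta e^{\eta x}+\delta_1\delta_2\,y\,e^{\Omega x}.$$
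Starting from $\rho=e^{-f}$, the coefficients $\theta_\xi,\theta_\eta,y$ all begin at $1$. By hypothesis they end at $1$ modulo $\epsilon^4$.

The linear coefficient solves $d\theta_\xi=\epsilon\xi^2(\theta_\xi\,ds-d\mu)$. Thus
$$\theta_\xi=1+\epsilon\xi^2t+\epsilon^2\xi^4t_1+\epsilon^3\xi^6t_2+O(\epsilon^4),$$
and so $t=t_1=t_2=0$ at the final time.

The mixed coefficient solves
$$dy=\epsilon\Omega^2y\,ds-\epsilon\Omega(\xi\theta_\eta+\eta\theta_\xi)\,d\mu-\epsilon^2\Omega^2\xi\eta\,d\lambda,$$
where
$$\xi\theta_\eta+\eta\theta_\xi=\Omega\big(1+\epsilon\xi\eta\,t+\epsilon^2\xi\eta(\xi^2-\xi\eta+\eta^2)\,t_1\big)+O(\epsilon^3).$$
Write $y=1+\epsilon y_1+\epsilon^2y_2+\epsilon^3y_3+O(\epsilon^4)$. Then $y_1$ and $y_2$ are polynomials in $\xi,\eta$ divisible by $\Omega^2$. At the final time,
$$0=y_3=\Omega^2\int y_2\,ds-\Omega^2\xi\eta(\xi^2-\xi\eta+\eta^2)\int t_1\,d\mu .$$
Divide this polynomial identity by $\Omega^2$ and set $\eta=-\xi$. We obtain $\int t_1\,d\mu=0$.

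However, $d\mu=ds-dt$. Integrating by parts, and using $t=t_1=t_2=0$ at both ends,
$$\int t_1\,d\mu=\int t_1\,ds-\int t_1\,dt=\int t^2\,ds .$$
The last integral is positive, because $ds\ge0$ and $t$ is strictly increasing during a heat step. This contradiction completes the proof. ∎
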